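# Multithreshold Quadratic Sigmoidal Networks with $m$ Hidden Neurons Dichotomize Any $(13/2-o(1))m$ Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract—** Chiang and Fu showed that a network with $m$ single-threshold quadratic sigmoidal hidden neurons and one multithreshold quadratic sigmoidal output neuron realizes every dichotomy of any $4m-3$ distinct patterns. This letter raises that number to $6m-10$ for all $m\ge2$, and to $(13/2-o(1))m$ as $m\to\infty$. The architecture is unchanged, and no general position or separation of the patterns is assumed. We also show that the largest number of positive intervals that the network can always pick out of a training set on the line is $(5/2-o(1))m$, with a matching upper bound.

## I. Introduction

A basic measure of a feedforward architecture is the largest $N$ for which it realizes every dichotomy of every set of $N$ patterns. With one hidden layer of $m$ Heaviside neurons, $m+1$ patterns can always be handled [6]. Sontag [10] obtained $2m$ patterns with sigmoidal neurons. He also showed [11] that, for the usual analytic activations, $W$ parameters cannot guarantee more than $2W+1$ patterns. Bounds that grow with the input dimension are known for patterns that are generic or in general position [1], [8], and quadratic sigmoidal networks have been constructed under such an assumption as well [7]. That gain is not available for arbitrary training sets, which may be collinear.

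Chiang and Fu [2] (see also [3]) introduced multithreshold quadratic sigmoidal neurons. Their main theorem states that one such output neuron, fed by $k+1$ single-threshold quadratic sigmoidal hidden neurons, dichotomizes any $4k+1$ patterns. We know of no later improvement for arbitrary training sets. Here we prove that the factor $4$ can be replaced by $13/2-o(1)$. The construction in [2] actually handles any dichotomy on the line whose positive patterns form $2k+1$ intervals. For that problem we replace the factor $2$ by $5/2-o(1)$ and show that $5/2$ is optimal.

The main step is to simulate polynomials with few neurons. Obtaining polynomials as limits of networks with small input weights is classical, at a cost of one neuron per degree [9]. Chunaev and Danchenko [4] match two Taylor coefficients per summand, using complex amplitudes and frequencies, by solving a Prony moment problem that they regularize with an auxiliary term. We also use a Prony problem and an auxiliary term. Our parameters must be real, however, and each neuron accounts for asymptotically five coefficients, shared between two polynomials.

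Section II describes the network and fixes notation. Section III contains the bounds and their proofs. Section IV gives conclusions and the questions left open.

## II. Multithreshold Quadratic Sigmoidal Networks

Let $\sigma(t)=1/(1+e^{-t})$. A single-threshold quadratic sigmoidal neuron with input $\boldsymbol x\in\mathbb R^n$ computes

$$h(\boldsymbol x)=\sigma\big(\theta-(w_0+\boldsymbol w\cdot\boldsymbol x)^2\big).$$

The network of [2] has $m$ such hidden neurons $h_1,\dots,h_m$. Its multithreshold output neuron computes $\sigma(F)$, where

$$F=A-B^2,\qquad A=\alpha_0+\sum_{l=1}^m\alpha_lh_l,\qquad B=\beta_0+\sum_{l=1}^m\beta_lh_l. \tag{1}$$

The $\alpha_l$ are the thresholds of the output neuron, and the $\beta_l$ are its bias and weights. There are no direct input-to-output connections.

The network *realizes* a dichotomy $(S_+,S_-)$ of a finite set $S$ if $F>0$ on $S_+$ and $F<0$ on $S_-$. Replacing $(A,B)$ by $(t^2A,tB)$ with $t$ large then brings the outputs arbitrarily close to $1$ and $0$.

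Let $N(m)$ be the largest $N$ such that $m$ hidden neurons suffice for every dichotomy of every $N$-point subset of $\mathbb R^n$. This number does not depend on $n$. Indeed, every finite set has an injective linear projection to $\mathbb R$, and the restriction of a network to a line is a network with one input. We therefore take $n=1$.

List the patterns in increasing order. A *run* is a maximal block of consecutive positive patterns. Let $R(m)$ be the largest $r$ such that $m$ hidden neurons suffice for every dichotomy with at most $r$ runs, however many patterns there are. In this notation, [2] gives

$$N(m)\ge4m-3,\qquad R(m)\ge2m-1.$$

For a compact set $K\subset\mathbb R$, let $\mathcal P_m=\mathcal P_m(K)$ be the closure in $C(K)\times C(K)$ of the set of pairs $(A,B)$ in (1). This set is invariant under exchange of the two components, and

$$\mathcal P_m+\mathcal P_{m'}\subset\mathcal P_{m+m'}.$$

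Realization requires only finitely many strict inequalities. It is therefore enough to find $(A,B)\in\mathcal P_m(S)$ for which $A-B^2$ has the required signs.

A *unit* is a function $\sigma(q(x))$, where $q$ is a real polynomial of degree at most two. We write $[f]_j$ for the coefficient of $x^j$ in the Taylor series of $f$ at $0$, and $i$ for the imaginary unit.

## III. Classification Capability of the Network

We first record some functions that can take the place of hidden neurons.

**Lemma 1:** Let $K$ be any compact subset of $\mathbb R$.

(a) Suppose that each of $\varphi_1,\dots,\varphi_m$ has the form $\sigma(q)$, $e^q$, or $q$, for some real polynomial $q$ of degree at most two. Then every pair of functions in $\operatorname{span}\{1,\varphi_1,\dots,\varphi_m\}$ belongs to $\mathcal P_m$.

(b) Every pair of real polynomials of degree at most $d$ belongs to $\mathcal P_d$.

(c) For real $u,v$ and $q$ as in (a), the pair $((v+ux)e^q,0)$ belongs to $\mathcal P_2$.

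*Proof:* If the coefficient of $x^2$ in $q$ is negative, then $\sigma(q)$ is a hidden neuron. If it is positive, use $\sigma(q)=1-\sigma(-q)$. If it is zero, pass to a limit. Moreover, uniformly on $K$,

$$e^q=\lim_{t\to\infty}e^t\sigma(q-t),\qquad q=\lim_{t\to0}\frac{4\sigma(tq)-2}{t}.$$

This proves (a). For $j\le d$, the function $((e^{tx}-1)/t)^j$ lies in the span of $1,e^{tx},\dots,e^{dtx}$ and tends to $x^j$ as $t\to0$, which gives (b). Part (c) follows from $(e^{q+tx}-e^q)/t\to xe^q$. □

We begin with an elementary construction. As in [2], steep neurons serve as indicators of intervals. Here the intervals may be nested, and their endpoints are placed on patterns, so that each endpoint classifies one additional pattern.

Consider a finite list of signs. A *move* deletes a block of consecutive entries of the form

$$+\ \ (-)^a\ (+)^b\ (-)^c\ \ +\qquad(a,b,c\ge0).$$

**Lemma 2:** Suppose that a list has $p$ positive entries and $r$ runs, with $p+r\le6k+3$. Then at most $k$ moves reduce it to a list with at most one run.

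*Proof:* If $r=2$, one move suffices: delete the block from the last entry of the first run to the first entry of the second.

For an interior run of length $b$, we can *move across* it by deleting the block from the last entry of the preceding run to the first entry of the following run. This lowers $p$ by $b+2$ and $r$ by at least $2$. It lowers $r$ by $3$ if both neighboring runs have length one. In particular, one move suffices when $r\le3$, and two suffice when $r=4$.

We use induction on $k$. If $k=0$, then $r\le1$. If $k=1$, then $r\le4$, and $r=4$ forces $p\le5$. In that case either the first and third runs or the second and fourth runs both have length one, so one move removes three runs.

Now let $k\ge2$. We may assume $r\ge5$. If some interior run has length at least two, move across it. Otherwise the second, third, and fourth runs have length one, and we move across the third. In both cases $p+r$ falls by at least $6$. □

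**Theorem 1:** For every $k\ge0$, a network with $k+2$ hidden neurons can realize any dichotomy of any $6k+2$ patterns. Thus $N(m)\ge6m-10$ for $m\ge2$.

*Proof:* Successive runs are separated by a negative pattern, so $p+r\le6k+3$. Apply Lemma 2. Let $u_l<v_l$ be the first and last patterns deleted in move $l$, and put $I_l=[u_l,v_l]$ and $I_0=\mathbb R$.

After move $l$, no pattern of $I_l$ remains. Hence any two of these intervals are nested or disjoint, and all their endpoints are distinct. For $l\ge1$, let $I_{l'}$ be the smallest of the intervals that strictly contains $I_l$.

Assign each pattern that is not an endpoint to *class* $l$, where $I_l$ is the smallest interval containing it. For $l\ge1$, class $l$ consists of the inner entries of the $l$th deleted block. Class $0$ is the final list. Each class therefore has at most one run, so there is a polynomial

$$F_l(x)=-x^2+s_lx+t_l$$

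with the required strict signs on class $l$. After a small perturbation, the numbers $s_l$ are distinct.

Let $\chi_l$ be the pointwise limit of $\sigma(-w^2(x-u_l)(x-v_l))$ as $w\to\infty$. It equals $1$ inside $I_l$, $1/2$ at the two endpoints, and $0$ outside. For $\eta>0$, put $b_l=-s_l/(2\eta)$ and $a_l=t_l+b_l^2$, and define

$$A=(\eta^2-1)x^2+a_0+\sum_{l\ge1}(a_l-a_{l'})\chi_l,\qquad B=\eta x+b_0+\sum_{l\ge1}(b_l-b_{l'})\chi_l.$$

Since $S$ is finite, Lemma 1 gives $(A,B)\in\mathcal P_{k+2}(S)$. On class $l$ the sums telescope, and

$$A-B^2=(\eta^2-1)x^2+a_l-(\eta x+b_l)^2=F_l(x).$$

At an endpoint of $I_l$, the pair $(A,B)$ is the average of the expressions for classes $l$ and $l'$. There,

$$A-B^2=\frac{F_l(x)+F_{l'}(x)}2+\frac{(s_l-s_{l'})^2}{16\eta^2}.$$

This is positive for small $\eta$, as required, because every endpoint is a positive pattern. □

The construction above makes no use of the steepness of a neuron as an adjustable parameter. To use all five parameters of each neuron, we turn to Taylor coefficients. Four auxiliary lemmas are needed. The first applies the classical principle that the nearest poles of a function govern its Taylor coefficients.

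**Lemma 3:** For each $\vartheta\in(0,1)$ there are $\delta,M>0$ with the following property. Let $\lambda,C\in\mathbb C$ satisfy

$$|\lambda-i|\le\delta,\qquad C\ne0,\qquad|\operatorname{Re}(C/\lambda)|\ge\vartheta|C/\lambda|.$$

Then there is a real multiple $f$ of a unit such that

$$\big|[f]_j-\operatorname{Re}(C\lambda^j)\big|\le M|C|(1+\delta)^{-j}\qquad(j\ge0).$$

The function $f$ is holomorphic on $|x|\le1/2$ and depends continuously on $(C,\lambda)$ in the supremum norm on that disc.

*Proof:* Write $1/\lambda=\xi+i\eta$ and $Z=-C/(2\lambda)$. Set

$$\tau=-\frac{\operatorname{Im}Z}{\operatorname{Re}Z},\qquad c=\frac{\pi|Z|^2}{\eta\operatorname{Re}Z},\qquad z=\frac{x-\xi}{\eta},\qquad q=\pi\Big(z+\frac\tau2(z^2+1)\Big),$$

and let $f=c\,\sigma(q)$. For small $\delta$, the pair $(\xi,\eta)$ is close to $(0,-1)$. Also $|\tau|\le1/\vartheta$ and $|c|=O(|C|)$.

The poles of $\sigma$ are the odd multiples of $\pi i$, each with residue $1$. At $x=1/\lambda$ we have $z=i$, $q=\pi i$, and $dq/dx=\pi(1+i\tau)/\eta$. Thus $f$ has a simple pole there, with residue

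$$\frac{c\eta}{\pi(1+i\tau)}=Z.$$

Its principal part is $(C/2)/(1-\lambda x)$. Together with the conjugate pole, it contributes $\operatorname{Re}(C\lambda^j)$ to $[f]_j$.

There are no other poles with $|z|\le1$. To see this, let $z=s+it$ be a pole in that disc. Then

$$2s+\tau(s^2-t^2+1)=0,\qquad t(1+\tau s)\ \text{is an odd integer}.$$

The first equation gives $(1+\tau s)^2=1+\tau^2(t^2-1)\le1$. The second condition then forces $|t|=1$, and hence $s=0$.

The function $(1+e^{-q})/(z^2+1)$ is therefore entire in $z$, jointly continuous in $(\tau,z)$, and nonzero for $|\tau|\le1/\vartheta$ and $|z|\le1$. By compactness it remains nonzero for $|z|\le\rho$, with some $\rho>1$ depending only on $\vartheta$.

After the two principal parts are subtracted, $f$ is holomorphic on $|z|\le\rho$. It is $O(|C|)$ on the boundary circle, and hence throughout the disc. For small $\delta$ this disc contains $|x|\le1+\delta$, and Cauchy's estimate proves the inequality. Continuity follows from the explicit formulas. □

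We will use several values of $\lambda$, all close to $i$. The next lemma supplies coordinates that remain nondegenerate as these values merge.

Every vector $s=(s_0,\dots,s_{2L-1})\in\mathbb R^{2L}$ has a unique representation

$$s_t=\operatorname{Re}\Big(i^t\sum_{\nu=0}^{L-1}c_\nu t^\nu\Big),\qquad c_\nu\in\mathbb C.$$

Indeed, the even values of $t$ determine the real parts of the $c_\nu$ by polynomial interpolation, and the odd values determine the imaginary parts. For $0<\varepsilon\le1/(4L)$, define the real-linear isomorphism

$$\Lambda_L:\mathbb R^{2L}\to\mathbb C^L,\qquad\Lambda_L(s)=(c_\nu\varepsilon^{-\nu})_{0\le\nu<L}.$$

Its norm is $O_L(\varepsilon^{1-L})$.

**Lemma 4:** Let $\Phi$ be holomorphic and bounded by $M$ on the unit disc, and let $s_t=\operatorname{Re}(i^t\Phi(\varepsilon t))$. Then

$$\Lambda_L(s)=([\Phi]_\nu)_{0\le\nu<L}+O_L(M\varepsilon).$$

*Proof:* For the Taylor polynomial of $\Phi$ of degree $L-1$, the identity holds without error. The remainder changes each $s_t$ by $O_L(M\varepsilon^L)$. Now apply the bound on the norm of $\Lambda_L$. □

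The following lemma is the central step. With one auxiliary function, $g$ units control $4g-1$ consecutive Taylor coefficients. The same units remain independent on a second group of $g$ coefficients.

**Lemma 5:** For each even $g\ge2$ there is $T_0>0$ with the following property. Fix $T_1\in(0,T_0)$. For every sufficiently large even $J$, there exist

- a function $G=(v+ux)e^{-Jx^2/2}$ with $u,v$ real,
- a number $\mu>0$ and a compact set $\mathcal B$, and
- real multiples of units $f_{\mathbf p,1},\dots,f_{\mathbf p,g}$, holomorphic on $|x|\le1/2$ and continuous in $\mathbf p\in\mathcal B$ in the supremum norm there,

such that the following statements hold.

(a) For any $z_1,\dots,z_{4g-1}\in[-\mu,\mu]$, some $\mathbf p\in\mathcal B$ satisfies

$$\Big[\sum_{l=1}^gf_{\mathbf p,l}-G\Big]_{J+t}=z_t\qquad(1\le t\le4g-1).$$

(b) The matrix $([f_{\mathbf p,l}]_{J'+t})_{1\le t,l\le g}$ is invertible for every $\mathbf p\in\mathcal B$ and every integer $J'$ with

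$$T_1\le|J'-J|/\sqrt J\le T_0. \tag{2}$$

*Proof:* Put $\varepsilon=J^{-1/2}$. All asymptotic notation refers to $J\to\infty$ with $g$ and $T_1$ fixed.

*Step 1: A moment map.* Let $y_1^0<\dots<y_g^0$ and $a_1^0,\dots,a_g^0>0$ be the nodes and weights of Gauss quadrature for the density $\pi^{-1/2}e^{-y^2}$. The quadrature is exact in degrees below $2g$, so

$$\sum_la_l^0e^{isy_l^0}=e^{-s^2/4}+O(s^{2g})\qquad(s\to0). \tag{3}$$

For $\mathbf p=(a,y)\in\mathbb C^g\times\mathbb C^g$, define

$$\lambda_l=ie^{i\varepsilon y_l},\qquad s_t(\mathbf p)=\operatorname{Re}\sum_la_l\lambda_l^t\quad(0\le t<4g),\qquad\Psi_J(\mathbf p)=\Lambda_{2g}(s(\mathbf p)).$$

Apply Lemma 4 to $\sum_la_le^{isy_l}$ and to its first derivatives in the real and imaginary parts of the parameters. It shows that $\Psi_J$ converges, in $C^1$ on bounded sets, to

$$\Psi(a,y)=\Big(\sum_la_l(iy_l)^\nu/\nu!\Big)_{0\le\nu<2g}.$$

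At each point $\mathbf p_\omega=(\omega a^0,y^0)$ with $|\omega|=1$, the derivative $H_\omega=D\Psi(\mathbf p_\omega)$ is invertible. Up to nonzero row and column factors, it is a confluent Vandermonde matrix with distinct nodes.

By compactness, there are $r_0,c_0>0$ such that $\|H_\omega^{-1}\|\le1/(2c_0)$ and

$$\|I-H_\omega^{-1}D\Psi_J\|\le1/2$$

on the ball of radius $r_0$ about $\mathbf p_\omega$, for all $\omega$ and all large $J$. This has the following consequence.

$(*)$ *Let a closed ball with center $\mathbf c$ and radius $\rho$ lie in one of these balls. If $E$ is a continuous map from it to $\mathbb C^{2g}$ with $|E|\le c_0\rho$, then it contains a solution of $\Psi_J(\mathbf p)-\Psi_J(\mathbf c)=E(\mathbf p)$.*

Indeed, the map $\mathbf p\mapsto\mathbf p-H_\omega^{-1}(\Psi_J(\mathbf p)-\Psi_J(\mathbf c)-E(\mathbf p))$ sends the ball into itself, and Brouwer's theorem applies.

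*Step 2: Matching a Gaussian.* Let $G_0$ be the real multiple of $e^{-Jx^2/2}$ with $[G_0]_J=1$. The exponential series gives, for $t\ge0$,

$$[G_0]_{J+t}=\operatorname{Re}\big(i^t\Phi_J(\varepsilon t)\big),\qquad\Phi_J(s)=\frac{(J/2)^{s\sqrt J/2}\,\Gamma(J/2+1)}{\Gamma(J/2+1+s\sqrt J/2)}.$$

By Stirling's formula,

$$\log\Gamma(X+1+z)-\log\Gamma(X+1)=z\log X+\frac{z^2}{2X}+O(X^{-1/2})$$

uniformly for complex $z=O(\sqrt X)$. Hence $\Phi_J(s)\to e^{-s^2/4}$ uniformly on the unit disc. Lemma 4 and (3) now give

$$\Lambda_{2g}\big(([G_0]_{J+t})_{0\le t<4g}\big)=\Psi_J(\mathbf p_1)+o(1).$$

Apply $(*)$ with a constant $E$. We obtain $\mathbf p'=(a',y')=\mathbf p_1+o(1)$ such that

$$s_t(\mathbf p')=[G_0]_{J+t}\qquad(0\le t<4g). \tag{4}$$

Write $\lambda_l'=ie^{i\varepsilon y_l'}$.

*Step 3: Rotating the residues.* Choose $\omega=\omega_1-i\omega_2$ of modulus one, with $\omega_1,\omega_2$ real, so that the arguments of all $g$ numbers $\omega(\lambda_l')^{-J-1}$ are at distance at least $\pi/(2g)$ from $\pi/2+\pi\mathbb Z$. This is possible because $g$ points on a circle of length $\pi$ leave a gap of length at least $\pi/g$. Set

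$$G=(\omega_1+\omega_2x)G_0,\qquad a_l''=a_l'(\omega_1+\omega_2/\lambda_l'),\qquad\mathbf p''=(a'',y').$$

Then $\mathbf p''=\mathbf p_\omega+o(1)$, and (4) gives

$$s_t(\mathbf p'')=[G]_{J+t}\qquad(1\le t<4g). \tag{5}$$

Let $\mathcal B$ be the closed ball of radius $1/J$ about $\mathbf p''$. For $\mathbf p=(a,y)\in\mathcal B$, put $C_l=a_l\lambda_l^{-J}$. We have $a_l=\omega a_l^0+o(1)$ and $(J+1)\varepsilon|y_l-y_l'|=o(1)$. Therefore the argument of $C_l/\lambda_l$ differs by $o(1)$ from that of $\omega(\lambda_l')^{-J-1}$.

For large $J$, Lemma 3 thus applies to $(C_l,\lambda_l)$ with $\vartheta=\sin(\pi/(4g))$. Let $f_{\mathbf p,l}$ be the resulting function. Since $|C_l|\le e^{O(\sqrt J)}$, there is a constant $\gamma>0$ such that, uniformly on $\mathcal B$,

$$[f_{\mathbf p,l}]_j=\operatorname{Re}(a_l\lambda_l^{j-J})+O(e^{-\gamma J})\qquad(j\ge J/2). \tag{6}$$

*Step 4: Proof of (a).* Take $\mu=e^{-\gamma J}$. By (5) and (6), the equations to be solved are

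$$s_t(\mathbf p)-s_t(\mathbf p'')=z_t-e_t(\mathbf p)\qquad(1\le t<4g),$$

where each $e_t$ is continuous and $O(e^{-\gamma J})$. Add the equation $s_0(\mathbf p)-s_0(\mathbf p'')=0$ and apply $\Lambda_{2g}$. The resulting right side is $O(J^ge^{-\gamma J})$, which is at most $c_0/J$ for large $J$. By $(*)$, there is a solution in $\mathcal B$.

*Step 5: Proof of (b).* Let $V(T)$ be the determinant of the $g\times g$ matrix with rows

$$\big(e^{iTy_l^0}(y_l^0)^\nu\big)_{l},\qquad\big(e^{-iTy_l^0}(y_l^0)^\nu\big)_{l}\qquad(0\le\nu<g/2).$$

Expand along the $g/2$ rows of the first kind. Each set $U$ of $g/2$ columns contributes a nonzero product of two Vandermonde determinants, multiplied by

$$\pm\exp\Big(iT\Big(\sum_{l\in U}y_l^0-\sum_{l\notin U}y_l^0\Big)\Big).$$

The largest frequency occurs only when $U$ indexes the $g/2$ largest nodes. Thus the entire function $V$ is not identically zero. Choose $T_0>0$, depending only on $g$, so that $V(T)\ne0$ for $0<|T|\le2T_0$.

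Given $J'$ satisfying (2), put $T=(J'+1-J)\varepsilon$. For large $J$, we have $J'\ge J/2$ and $T_1/2\le|T|\le2T_0$. By (6) and Lemma 4, the map $\Lambda_{g/2}$ sends the $l$th column of the matrix in (b) to

$$\big(\omega'a_l^0e^{iTy_l^0}(iy_l^0)^\nu/\nu!\big)_{0\le\nu<g/2}+o(1),\qquad\omega'=\omega\,i^{J'+1-J}.$$

The error is uniform in $\mathbf p$ and $J'$.

The $g$ main terms are linearly independent over $\mathbb R$, because a nontrivial real relation and its complex conjugate would give $V(T)=0$. Their real determinant is bounded away from zero on the compact set $|\omega'|=1$, $T_1/2\le|T|\le2T_0$. Hence the columns are independent for large $J$. □

Rescaling the input turns this control of Taylor coefficients into a reduction of degrees.

**Lemma 6:** Let $g,J,J'$ be as in Lemma 5, and let $P,Q$ be real polynomials with

$$\deg P\le J+4g-1,\qquad\deg Q\le J'+g.$$

For every compact $K$ and every $\epsilon>0$, there are real polynomials $P^*,Q^*$ of degrees at most $J,J'$, respectively, such that $(P-P^*,Q-Q^*)$ is within $\epsilon$ of $\mathcal P_{g+2}(K)$. If $Q=0$, one can take $Q^*=0$.

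*Proof:* Put $d=J+4g-1$ and $d'=J'+g$. Choose $c>0$ with $c|[P]_j|\le\mu$ for all $j$. For each $\eta\in(0,1)$, Lemma 5(a) gives $\mathbf p\in\mathcal B$ such that $f=\sum_lf_{\mathbf p,l}-G$ satisfies

$$[f]_j=c\,\eta^{d-j}[P]_j\qquad(J<j\le d).$$

For this same $\mathbf p$, Lemma 5(b) gives a real combination $\tilde f=\sum_lb_lf_{\mathbf p,l}$ with

$$[\tilde f]_j=\eta^{d'-j}[Q]_j\qquad(J'<j\le d').$$

Since $\mathcal B$ is compact, the $b_l$ are bounded independently of $\eta$. The functions $f,\tilde f$ are therefore bounded on $|x|\le1/2$, also independently of $\eta$.

By Lemma 1(a) and (c), the pair

$$A(x)=c^{-1}\eta^{-d}f(\eta x),\qquad B(x)=\eta^{-d'}\tilde f(\eta x)$$

belongs to $\mathcal P_{g+2}$. The Taylor coefficients of $A$ in degrees $J+1,\dots,d$ are those of $P$. By Cauchy's estimate, its terms of degree above $d$ sum to $O(\eta)$ on $K$ as $\eta\to0$.

Thus $A=P-P^*+O(\eta)$ on $K$, where $P^*$ depends on $\eta$ and has degree at most $J$. Likewise, $B=Q-Q^*+O(\eta)$ with $\deg Q^*\le J'$. Taking $\eta$ small proves the claim. If $Q=0$, then $\tilde f=0$ and $Q^*=0$. □

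The coefficients of $P^*$ and $Q^*$ may be very large. This does not obstruct repeated use of Lemma 6, whose hypotheses concern only degrees.

**Theorem 2:** There is a nondecreasing function $e(d)=o(d)$ such that, for every compact $K\subset\mathbb R$ and all real polynomials $P,Q$ of degree at most $d$,

(a) $(0,P)\in\mathcal P_m(K)$ whenever $m\ge d/4+e(d)$;

(b) $(P,Q)\in\mathcal P_m(K)$ whenever $m\ge2d/5+e(d)$.

*Proof:* Fix an even $g\ge2$. In each part, the number of applications of Lemma 6 depends only on the degree bounds. Their errors can be made arbitrarily small, so they disappear because $\mathcal P_m$ is closed. We may assume that $d$ is even.

(a) Use $Q=0$ and $T_1=T_0/2$. If the current degree bound $D$ is even and sufficiently large in terms of $g$, apply Lemma 6 with $J=D-4g+2$. This lowers the bound by $4g-2$ at a cost of $g+2$ neurons. Repeat until the bound is $O_g(1)$, and finish with Lemma 1(b). The total cost of $(P,0)$, and hence of $(0,P)$, is at most

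$$\frac{g+2}{4g-2}\,d+O_g(1).$$

Since $g$ can be arbitrarily large, $d/4+o(d)$ neurons suffice.

(b) Fix $\kappa\in(0,1)$ and put $T_1=T_0\sqrt\kappa/4$. For large $d$, let $\Delta$ be an even integer within $2$ of $(T_0/2)\sqrt{\kappa d}$. We maintain even degree bounds $(D,D+\Delta)$, starting with $D=d$. While $D\ge\kappa d$, perform two reductions:

1. Apply Lemma 6 with $J=D-4g+2$ and $J'=D+\Delta-g$.
2. Apply it with the two components exchanged, taking $J=D+\Delta-5g+2$ and $J'=D-5g+2$.

In both reductions, $J$ is even, $\kappa d-5g\le J\le d+\Delta$, and $|J'-J|=\Delta+O(g)$. Consequently,

$$\frac{T_0\sqrt\kappa}{2}-o(1)\le\frac{|J'-J|}{\sqrt J}\le\frac{T_0}{2}+o(1).$$

Thus, for large $d$, condition (2) holds and $J$ is large enough for Lemma 6.

The two reductions lower both degree bounds by $5g-2$ and cost $2g+4$ neurons. Once $D<\kappa d$, finish with Lemma 1(b). The total cost is at most

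$$\frac{2g+4}{5g-2}\,d+\kappa d+O_g(\sqrt d).$$

Since $g$ can be arbitrarily large and $\kappa$ arbitrarily small, $2d/5+o(d)$ neurons suffice.

None of these bounds depends on $K$, $P$, or $Q$. Taking the running maximum of the two error terms makes $e$ nondecreasing. □

We can now prove the main theorem. Its first construction encloses the positive patterns in a thin neighborhood of a zero set, in the spirit of Baum's slabs [1].

**Theorem 3:** Every dichotomy of every set of $N$ distinct patterns can be realized with at most $(2/13+o(1))N$ hidden neurons, where the $o(1)$ term depends only on $N$. Every dichotomy on the line with $r$ runs can be realized with at most $(2/5+o(1))r$ hidden neurons, where the $o(1)$ term depends only on $r$. Thus

$$N(m)\ge\Big(\frac{13}2-o(1)\Big)m,\qquad R(m)\ge\Big(\frac52-o(1)\Big)m.$$

*Proof:* We may assume that the patterns are real and that both labels occur. Let there be $p$ positive patterns and $r$ runs.

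First take

$$B(x)=\prod_{y\in S_+}(x-y),\qquad A=\tfrac12\min_{y\in S_-}B(y)^2>0.$$

Then $A-B^2$ has the required signs. The constant $A$ needs no hidden neuron, so $\lceil p/4+e(p)\rceil$ neurons suffice by Theorem 2(a).

Alternatively, enclose the runs in disjoint open intervals $(u_j,v_j)$ whose closures contain no negative pattern. The monic polynomial

$$H(x)=\prod_{j=1}^r(x-u_j)(x-v_j)$$

is negative on $S_+$ and positive on $S_-$. Matching coefficients from the top down gives a real monic polynomial $B$ of degree $r$ with $\deg(B^2-H)<r$. Put $A=B^2-H$. Then $A-B^2=-H$ has the required signs, so $\lceil2r/5+e(r)\rceil$ neurons suffice by Theorem 2(b). This proves the assertion about runs.

Finally, $p+r\le N+1$, and therefore

$$\min\Big\{\frac p4,\frac{2r}5\Big\}\le\frac8{13}\cdot\frac p4+\frac5{13}\cdot\frac{2r}5=\frac{2(p+r)}{13}\le\frac{2(N+1)}{13}.$$

The cheaper construction uses at most $2(N+1)/13+e(N)+1$ neurons. □

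**Corollary 1:** Fix $\epsilon\in(0,1)$. For all sufficiently large $m$ and every set of at most $(10-\epsilon)m$ patterns, $m$ hidden neurons realize all but a fraction $e^{-\epsilon^2m/80}$ of the dichotomies.

*Proof:* Project the $N$ patterns injectively to the line and label them uniformly at random. The number $X$ of label changes is binomial with parameters $N-1$ and $1/2$, and $r\le X/2+1$. By Hoeffding's inequality, $X>(5-\epsilon/4)m$ has probability at most $e^{-\epsilon^2m/80}$. Outside this event, Theorem 3 gives $r\le R(m)$ for large $m$. □

For the upper bounds we adapt Sontag's argument with close pairs of patterns [11]. We use Wilkie's theorem that the real field with exponentiation is o-minimal [12]. We also use the following standard facts about definable sets [5]: discrete subsets of $\mathbb R$ are finite, projections do not increase dimension, definable surjections with finite fibers preserve dimension, and taking closures preserves dimension.

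**Theorem 4:** For every $m\ge1$, we have $R(m)\le5m/2$ and $N(m)\le10m+1$. In particular, $R(m)/m\to5/2$.

*Proof:* Replacing $(A,B)$ by $(A-2\beta_0B+\beta_0^2,\,B-\beta_0)$ leaves $F$ unchanged, so we may assume $\beta_0=0$. If $F\not\equiv0$, the scaling $(A,B)\mapsto(t^2A,tB)$ puts the remaining $2m+1$ output parameters on the unit sphere without changing signs. Together with the $3m$ hidden parameters, this gives a definable parameter set of dimension $5m$.

Let $Z_s$ be the set of tuples $z_1<\dots<z_s$ whose entries are zeros of a common network function $F\not\equiv0$. Each such $F$ is analytic and definable, so it has finitely many zeros. Hence $Z_s$ is definable and $\dim Z_s\le5m$.

Suppose that, for all $z_1<\dots<z_s$ and all small $\delta>0$, some network satisfies

$$F(z_j-\delta)F(z_j+\delta)<0\qquad(1\le j\le s).$$

Then $Z_s$ is dense in the open set of increasing $s$-tuples, so $s\le5m$.

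Label the successive pairs $(-,+),(+,-),(-,+),\dots$. This dichotomy has $2s$ patterns and $\lceil s/2\rceil$ runs. The supposition therefore holds whenever $2s\le N(m)$ or $s\le2R(m)$, which gives both bounds. □

These results can also be expressed in terms of free parameters. With $n$ inputs, the network has $(n+4)m+2$ of them. For $N$ arbitrary patterns, the leading terms of the sufficient sizes are as follows.

| Construction | Hidden neurons | Free parameters |
|---|---|---|
| Sigmoidal network of [10] | $N/2$ | $(n+2)N/2$ |
| Chiang and Fu [2] | $N/4$ | $(n+4)N/4$ |
| Theorem 1 | $N/6$ | $(n+4)N/6$ |
| Theorem 3 | $2N/13$ | $2(n+4)N/13$ |

For $n=1$, Theorem 3 uses $(10/13+o(1))N$ parameters, which is fewer than the number of patterns.

## IV. Concluding Remarks and Future Works

The network of Chiang and Fu dichotomizes asymptotically at least $13/2$ arbitrary patterns per hidden neuron, compared with the $4$ previously guaranteed. When a dichotomy on the line is measured by its number of runs, the capability is asymptotically exactly $5/2$ runs per neuron. These results concern representation only: the weights are obtained by limiting arguments and may be very large. Two questions remain open.

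1. What is the exact asymptotic value of $N(m)/m$? Our bounds leave a gap between $13/2$ and $10$, although Corollary 1 reaches the factor $10$ for almost all dichotomies of every training set.
2. How small can the error $e(d)$ in Theorem 2 be made? Our proof gives no explicit rate. A bounded error would yield $N(m)\ge13m/2-O(1)$.
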